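# The Price of Exaggeration: Local Asymptotic Optimality of the Battling Influencers Game and Implications to Value Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When data providers want to steer a learner that averages their inputs, they exaggerate. This is the prediction of the Battling Influencers Game (BIG), and we ask whether a better learner can escape it. We consider $n$ influencers with smooth losses, private types from a regular parametric population, and a Gaussian common prior that concentrates as $n$ grows. The receiver may be any mechanism with polynomially bounded outputs and no payments. We prove that at any Bayes–Nash equilibrium with mean squared error $O(1/n)$, almost every influencer's effect is asymptotically that of maximal exaggeration in some convex action space. When the prior variance is of order $1/n$, BIG with a suitable action space is asymptotically optimal among all these receivers, and every optimal receiver agrees with it to first order. We deduce a Cramér–Rao bound for strategic data. For targets drawn from $N(\theta,I_d)$ and squared losses, $n$ times the minimax risk of asymptotically truthful learners tends to $d+\frac12+O(1/d)$, against $d$ for honest data. We discuss the implications to value alignment.

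## 1 Introduction

Anyone who collects opinions learns to expect extremes. A diner who finds a restaurant slightly overrated gives it one star. A department that needs a small budget increase asks for a large one. An annotator who finds a chatbot a little too cautious rejects every cautious answer.

Wu, Zhu, Cai and Zhu (2025) explain this with the *Battling Influencers Game (BIG)*. Influencers choose actions in a compact convex set, and a receiver outputs an affine combination of the actions. With distinct targets, all but at most one influencer play on the boundary at every pure equilibrium. They leave open the design of a receiver that removes the incentive to exaggerate.

This paper solves the design problem asymptotically, for large populations with smooth losses and private types. We allow any receiver with polynomially bounded outputs and no payments, and we judge it by mean squared error. Our main result concerns the local regime of asymptotic statistics, where everyone knows the population parameter up to order $n^{-1/2}$. It says that **every accurate receiver is, in equilibrium, a BIG plus a remainder that only adds error**. Only the direction in which an influencer wants to move the output matters to first order, and the strength of that wish is lost. A designer can do no better than to run BIG and choose its action space by a convex program.

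This lets us compute the cost of exaggeration exactly. For isotropic Gaussian targets, one strategic influencer is worth $2/\pi$ honest ones on the line, $\pi/4$ in the plane, and about $1-\frac1{2d}$ in dimension $d$. In contrast, if a population changes only in the intensity of its preferences, it is asymptotically optimal to ignore all the data.

As a use case, we consider value alignment with isotropic Gaussian ideal points. One tuned gradient step on $md$ pairwise comparisons per labeler comes within a factor $1+0.58/m$ of the optimal limiting risk.

## 2 Related Work

Exaggeration under scalar averaging is studied by Renault and Trannoy (2005), Rausser et al. (2008) and Rosar (2015). Kawamura (2013) shows how communication coarsens in large surveys when the receiver cannot commit. Azrieli and Kim (2014) show that, with two alternatives, the efficient incentive compatible rules are weighted majority rules. Best et al. (2025) solve a large-population design problem with biased senders and a binary decision. Benjamin et al. (2013) propose adding normalized gradients to adjust a multidimensional policy. In comparison, we start from an arbitrary mechanism with multidimensional output and prove that it reduces to a rule of this additive kind.

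The closest work on the learning side is El-Mhamdi et al. (2023). They bound the gain from manipulating a skewed geometric median in a large population, and give a condition on a Hessian under which it is asymptotically strategyproof. They give no lower bound on the risk of other rules. Caragiannis et al. (2016) study dominant-strategy estimators on the line. Jia (2026) proves that deterministic strategyproof rules that are anonymous, unanimous, translation-equivariant and of bounded individual influence are coordinate-wise order statistics. The coordinate-wise median has Gaussian efficiency $2/\pi$ in every dimension. Our lower bound allows randomized, non-anonymous and indirect mechanisms, and needs only approximate Bayes–Nash equilibrium. In value alignment, Kleine Buening et al. (2025) prove worst-case impossibility results and propose a median of estimates. Wojtowicz et al. (2026) describe strategyproof mechanisms for linear utilities by menus in a zonotope.

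Several of our tools are borrowed. Theorem 3 is modeled on the convolution theorem of Hájek (1970), and it integrates by parts as in the van Trees inequality (Gill and Levit, 1995). Lemma 1 expresses the principle that few players can be pivotal (Al-Najjar and Smorodinsky, 2000), and uses an entropy argument like that of Impagliazzo et al. (2014). The constant $e_d$ in Example 1 is the known efficiency of the spatial median (Brown, 1983). What is new there is that no receiver can beat it.

## 3 Problem Definition

There are $n$ influencers. Influencer $i$ has a private type $t_i$ in a standard Borel space $T$, and suffers loss $\ell(\hat x,t_i)$ when the receiver outputs $\hat x\in\mathbb R^d$. The running example is the *squared loss* of BIG, $\ell(\hat x,t)=|\hat x-t|^2$, where the type is a target point.

Given a parameter $\theta\in\mathbb R^k$, the types are i.i.d. from a population $P_\theta$. We write $E_\theta$ for expectation over one type $t\sim P_\theta$. The designer wants $\hat x$ close to a goal $g(\theta)\in\mathbb R^d$, such as the mean target. The *pull* of type $t$ is
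$$v_\theta(t):=-\nabla_x\ell(g(\theta),t).$$
We normalize $g(0)=0$, and subtract $\ell(0,t)$ from the loss, which changes no incentives. The dimensions $d,k$ are fixed. Except in Section 5.3, we make three assumptions.

- **(A1)** $P_\theta$ has a density $p_\theta>0$ with respect to $P_0$, with $p_0\equiv1$, and $p_\theta(t)$ is continuous in $\theta$. The maps $\theta\mapsto q_\theta:=\sqrt{p_\theta}\in L^2(P_0)$ and $g$ are $C^1$ with bounded derivatives.
- **(A2)** $\ell$ is measurable, $\nabla_x\ell(\cdot,t)$ is $L$-Lipschitz for every $t$, and $E_\theta|v_0|=O(1+|\theta|)$.
- **(A3)** Under each $P_\theta$, the pull $v_\theta$ has a Lebesgue density, and $P_\theta(u\cdot v_\theta>0)>0$ for every $u\ne0$.

The last condition says that no direction is unanimously preferred. We abbreviate $v:=v_0$, and let $s:=2\dot q_0$ be the score at $\theta=0$.

**Definition 1 (Receiver game).** Fix $K\ge1$. A *receiver* consists of a measurable message space for each influencer and a possibly randomized map from message profiles to outputs with $|\hat x|\le n^K$. A strategy is a possibly randomized map from types to messages. Given a common prior on $\theta$, a strategy profile is an *$\varepsilon$-equilibrium* if no influencer can lower its expected loss by more than $\varepsilon$ by changing strategy. It is *exact* if $\varepsilon=0$. Its *risk* is
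$$R_n:=\mathbb E|\hat x-g(\theta)|^2 .$$

Our lower bounds use only that an influencer can act as if it had another type, so they also cover interactive protocols. An influencer's whole stake in an average is of order $1/n$, so we require $\varepsilon_n=o(1/n)$.

**Definition 2 (Local prior).** The common prior is $\nu_n=N(0,\sigma_n^2I_k)$, where $\sigma_n\log n\to0$ and $n\sigma_n^2\to\lambda\in(0,\infty]$.

Thus influencers know roughly where the population stands. When $\lambda<\infty$, the prior and the new data carry comparable information. The receiver may be tailored to the prior. Section 5.1 removes the prior.

## 4 Equilibria of General Receivers and Their Properties

We first need a way to speak of exaggeration when messages have no fixed meaning. Let $\mathbb E^{i,u}$ denote expectation when influencer $i$ acts as type $u$, whatever its own type.

**Definition 3 (Influence).** The influence of $i$ is the function $\varphi_i(u):=n(\mathbb E^{i,u}\hat x-\mathbb E\hat x)$.

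For the BIG receiver $\hat x=x_0+\frac1n\sum_ix_i$, the influence $\varphi_i(u)$ is the expected action of type $u$, up to an additive constant.

**Definition 4 (Extreme exaggeration).** For a nonempty compact convex $X\subset\mathbb R^d$, let
$$\psi_X(t):=\operatorname*{argmax}_{x\in X}\;v(t)\cdot x,$$
with ties broken lexicographically. Call $X$ *centered* if $E_0\psi_X=0$. For centered $X$, define
$$D_X:=E_0[\psi_Xs^\top]-g'(0),\qquad V_\lambda(X):=E_0|\psi_X|^2+\lambda\|D_X\|_F^2,$$
where $\infty\cdot0=0$. Let $V^*_\lambda$ be the infimum of $V_\lambda$ over centered sets.

The action $\psi_X(t)$ is an extreme point of $X$ and depends only on the direction of $v(t)$. The support function of $X$ is differentiable Lebesgue-almost everywhere. By (A3), therefore, the maximizer is almost surely unique, and as a function of the pull it is almost surely continuous at $v(t)$. The two terms of $V_\lambda$ are a variance and a squared bias.

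A receiver might deter exaggeration by making its output noisier after extreme messages. Our first lemma shows that it cannot do this to many influencers while staying accurate.

**Lemma 1 (Punishment is expensive).** Let $n\ge2$, let $t_1,\dots,t_n$ be i.i.d., and let $Y\in\mathbb R^d$ be a randomized function of them with $|Y|\le2n^K$. There are functions $\Delta_i\ge0$ such that
$$|\mathbb E^{i,u}\rho(Y)-\mathbb E\rho(Y)|\le\Delta_i(u)$$
for all $u$ and all differentiable $\rho$ with $\rho(0)=0$ and $|\nabla\rho(y)|\le|y|$, and such that
$$\sum_i\mathbb E\Delta_i(t_i)\le C_{d,K}\Big(\sqrt{n\log n}\;\mathbb E|Y|^2+\frac1n\Big).$$

*Proof.* Round each coordinate of $Y$ toward zero to a multiple of $n^{-K-2}$. The result $Z$ takes at most $N=(5n^{2K+2})^d$ values. It satisfies $|Z|\le|Y|$ and $|\rho(Y)-\rho(Z)|\le2\sqrt d\,n^{-2}$. Let $\alpha(z)=\Pr(Z=z)$, and let $\alpha_i(z|u)$ be the same probability with $t_i$ replaced by $u$. Since $|\rho(z)|\le|z|^2$, the first claim holds with
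$$\Delta_i(u):=\sum_z|z|^2\,|\alpha_i(z|u)-\alpha(z)|+4\sqrt d\,n^{-2}.$$

Suppose $\alpha(z)>0$. Given $Z=z$, the law of $(t_1,\dots,t_n)$ has density at most $1/\alpha(z)$ with respect to the original product law. Its relative entropy is therefore at most $\log(1/\alpha(z))$. Because the reference law is a product, the relative entropies of the $n$ marginals sum to at most the same number. The $i$th marginal has density $\alpha_i(z|\cdot)/\alpha(z)$. Pinsker's inequality and Cauchy–Schwarz give
$$\sum_i\mathbb E|\alpha_i(z|t_i)-\alpha(z)|\le\alpha(z)\min\Big\{2n,\sqrt{2n\log(1/\alpha(z))}\Big\}.$$
If $\alpha(z)=0$, the left side is zero.

Multiply by $|z|^2$ and sum over $z$. The values with $\alpha(z)<N^{-1}n^{-2K-2}$ contribute at most $8/n$. For all other values $\log(1/\alpha(z))=O(\log n)$. ∎

The second lemma describes what remains when there are no punishments.

**Lemma 2 (An action space emerges).** Let $f_n:T\to\mathbb R^d$ be bounded in $L^2(P_0)$. Suppose $\big(v(t)\cdot(f_n(t')-f_n(t))\big)_+\to0$ in probability for independent $t,t'\sim P_0$. Then a subsequence converges to some $\psi_X$, both in probability and weakly in $L^2(P_0)$.

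*Proof.* By tightness, along a subsequence $(v(t),f_n(t))$ converges in law to a pair $(v,x)$. For an independent copy $(v',x')$, the hypothesis gives $v\cdot x'\le v\cdot x$ almost surely.

Let $X$ be the closed convex hull of the support of $x$. By Fubini, for almost every $(v,x)$ the closed half-space $\{y:v\cdot y\le v\cdot x\}$ has full probability for $x'$, so it contains $X$. Thus $x$ maximizes $v\cdot y$ over $X$. If $X$ were unbounded, it would contain a ray in some direction $u$. This would force $u\cdot v\le0$ almost surely, contrary to (A3). So $X$ is compact.

The maximizer is almost surely unique and continuous at $v$. By the continuous mapping theorem, $f_n-\psi_X\to0$ in law, hence in probability. Together with boundedness in $L^2$, this gives weak convergence. ∎

We can now state the main result.

**Theorem 3 (Every accurate receiver is a BIG).** Under the local prior, take any sequence of receivers and $\varepsilon_n$-equilibria with $n\varepsilon_n\to0$ and $\sup_nnR_n<\infty$.

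(a) Almost all influences are extreme exaggerations:
$$\frac1n\sum_{i=1}^n\inf_XE_0\min\{1,|\varphi_i-\psi_X|\}\to0 .$$

(b) Every subsequence has a further subsequence along which, for some centered $X$, we have $\frac1n\sum_i\varphi_i\to\psi_X$ in $P_0$-probability and $\liminf nR_n\ge V_\lambda(X)$.

(c) If $\lambda<\infty$, then along that further subsequence
$$\hat x=\frac1n\sum_{i=1}^n\psi_X(t_i)+\xi_n,\qquad nR_n=V_\lambda(X)+n\,\mathbb E|\xi_n|^2+o(1).$$

The set in (a) may be a single point, which describes an influencer who is ignored. The theorem also covers receivers for which truth-telling is an equilibrium. Such a receiver exaggerates on the influencers' behalf.

*Proof.* **Step 1: notation.** Let
$$G(\theta)=\mathbb E[\hat x\mid\theta],\quad r(\theta)=\mathbb E\big[|\hat x-g(\theta)|^2\mid\theta\big],\quad m_{i,\theta}(u)=\mathbb E^{i,u}[\hat x\mid\theta]-G(\theta),$$
and $M_\theta=\sum_im_{i,\theta}$. Given $\theta$, the variables $m_{i,\theta}(t_i)$ are the projections of $\hat x-G(\theta)$ onto mutually orthogonal subspaces. By Bessel's inequality and Cauchy–Schwarz,
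$$\sum_iE_\theta|m_{i,\theta}|^2\le r(\theta),\qquad\sum_iE_\theta|m_{i,\theta}|\le\sqrt{nr(\theta)},\qquad E_\theta|M_\theta|^2\le nr(\theta).\tag{1}$$

Let $B_n=\{|\theta|\le\sigma_n\log n\}$. Its radius tends to zero, and $\nu_n(B_n^c)$ decays faster than every power of $n$. By (A1), $\sup_{B_n}|p_\theta(t)-1|\to0$ for every $t$. We can therefore choose $\eta_n\in[1/n,1/2]$ tending to zero so slowly that
$$A_n:=\Big\{t:\ \sup_{\theta\in B_n}|p_\theta(t)-1|\le\eta_n,\ \ |v(t)|\le\eta_n^{-1/2}\Big\}$$
has $P_0(A_n)\to1$. For $t\in A_n$ and $\theta\in B_n$,
$$|p_\theta(t)v_\theta(t)-v(t)|\le\kappa_n:=\eta_n^{1/2}+2L\sup_{B_n}|g|\to0.\tag{2}$$

Define the truncated influences
$$f_i=n\,1_{A_n}\int_{B_n}m_{i,\theta}\,d\nu_n,\qquad\bar f=\frac1n\sum_if_i .$$
On $A_n$ we have $f_i-\varphi_i=o(1)$, uniformly in $i$ and $t$. By (1) and Jensen's inequality,
$$E_0|\bar f|^2\le\frac1n\sum_iE_0|f_i|^2\le\frac{nR_n}{1-\eta_n}.\tag{3}$$

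**Step 2: incentives.** Let $\Gamma_{i,\theta}(t,t')$ be the expected gain, given $\theta$, when influencer $i$ of type $t$ acts as type $t'$. For $\theta\in B_n$ and large $n$, apply Lemma 1 to $Y=\hat x-g(\theta)$ and
$$\rho(y)=\big[\ell(g(\theta)+y,t)-\ell(g(\theta),t)+v_\theta(t)\cdot y\big]/L .$$
This gives
$$\Gamma_{i,\theta}(t,t')\ge v_\theta(t)\cdot\big(m_{i,\theta}(t')-m_{i,\theta}(t)\big)-L\Delta_{i,\theta}(t)-L\Delta_{i,\theta}(t').\tag{4}$$

Consider the following deviation. Influencer $i$, of type $t$, draws $t'\sim P_0$. It acts as $t'$ if $t,t'\in A_n$ and $v(t)\cdot(f_i(t')-f_i(t))>0$, and otherwise acts as $t$. Its gain is the integral of $p_\theta(t)\Gamma_{i,\theta}(t,t')$ over that set of pairs, with respect to $\nu_n\otimes P_0\otimes P_0$. This gain is at most $\varepsilon_n$. Losses of types in $A_n$ are polynomially bounded, so parameters outside $B_n$ contribute $o(1/n)$.

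Put
$$w_i:=\iint_{A_n\times A_n}\big(v(t)\cdot(f_i(t')-f_i(t))\big)_+\,dP_0(t)\,dP_0(t').$$
Multiply the gain by $n$, and use (2), (4) and $p_\theta\ge1/2$ on $A_n$. Uniformly in $i$,
$$w_i\le n\varepsilon_n+n\int_{B_n}\big(4\kappa_nE_\theta|m_{i,\theta}|+3L\,E_\theta\Delta_{i,\theta}\big)\,d\nu_n+o(1).$$
Average over $i$, and use (1) and Lemma 1:
$$\frac1n\sum_iw_i\le n\varepsilon_n+4\kappa_n\sqrt{nR_n}+O\big(\sqrt{n\log n}\,R_n\big)+o(1)\to0.\tag{5}$$

**Step 3: exaggeration.** Suppose (a) fails. Then for some $c>0$ and infinitely many $n$, at least $cn$ of its summands are at least $c$. By (3), (5) and Markov's inequality, we can choose one such index $i_n$ with $E_0|f_{i_n}|^2$ bounded and $w_{i_n}\to0$. Lemma 2 applied to $f_{i_n}$ gives a contradiction. This proves (a).

The positive part is convex, so (3) and (5) also let us apply Lemma 2 to $\bar f$. Pass to a subsequence along which $\bar f\to\psi:=\psi_X$. By (3) and Fatou's lemma,
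$$E_0|\psi|^2\le\liminf nR_n.\tag{6}$$

**Step 4: the response to $\theta$.** Let $\theta\mapsto a_\theta\in L^2(P_0)$ be bounded and continuous. We claim that
$$\int E_0[M_\theta q_\theta a_\theta]\,d\nu_n\to E_0[\psi a_0].\tag{7}$$
By (1), $\|M_\theta q_\theta\|_2\le\sqrt{nr(\theta)}$. Thus $B_n^c$ contributes $O\big(\sqrt{nR_n\,\nu_n(B_n^c)}\big)=o(1)$. On $B_n$ we have $\|a_\theta-1_{A_n}a_0/q_\theta\|_2\to0$ uniformly. Replacing $a_\theta$ by $1_{A_n}a_0/q_\theta$ therefore changes the integral over $B_n$ by $o(1)$, and turns it into $E_0[\bar fa_0]$. Weak convergence gives (7).

Taking $a_\theta=q_\theta$ and using $E_\theta M_\theta=0$ shows that $X$ is centered.

Next, $p_\theta=q_\theta^2$ is $C^1$ in $L^1(P_0)$ and the output is bounded. The product rule gives $G'(\theta)=2E_0[M_\theta q_\theta\dot q_\theta^\top]$, which is bounded for each $n$. Apply Gaussian integration by parts, and then (7) with the coordinates of $2\dot q_\theta$:
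$$\sigma_n^{-2}\,\mathbb E\big[(G(\theta)-g(\theta))\theta^\top\big]=\int(G-g)'\,d\nu_n\to D_X.\tag{8}$$

The coordinates of $\theta/\sigma_n$ are orthonormal. By Bessel's inequality, the squared norm of the left side of (8) is at most $R_n/\sigma_n^2$. If $\lambda=\infty$, this tends to zero. Then $D_X=0$, and (6) completes (b) in this case.

**Step 5: the decomposition.** Let $\lambda<\infty$. Put $S=\frac1n\sum_i\psi(t_i)$ and $b(\theta)=E_\theta\psi-g(\theta)$. The function $b$ is Lipschitz, with $b(0)=0$ and $b'(0)=D_X$. By dominated convergence, $b(\theta)-D_X\theta$ is $o(\sigma_n)$ in $L^2(\nu_n)$. Hence
$$n\,\mathbb E|S-g(\theta)|^2=\int E_\theta|\psi-E_\theta\psi|^2d\nu_n+n\int|b|^2d\nu_n\to V_\lambda(X).\tag{9}$$
Conditioning on $\theta$ also gives
$$n\,\mathbb E\big[(\hat x-g(\theta))\cdot(S-g(\theta))\big]=\int E_\theta[M_\theta\cdot\psi]\,d\nu_n+n\int(G-g)\cdot b\,d\nu_n .$$
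The first term tends to $E_0|\psi|^2$, by (7) with the coordinates of $q_\theta\psi$. The second tends to $\lambda\|D_X\|_F^2$, by (8) and $\int|G-g|^2d\nu_n\le R_n$. Their sum tends to $V_\lambda(X)$. Expanding the square,
$$n\,\mathbb E|\hat x-S|^2=nR_n-2V_\lambda(X)+V_\lambda(X)+o(1).$$
This proves (c) and the remaining case of (b). ∎

We next show that BIG achieves $V_\lambda(X)$, in an exact equilibrium.

**Theorem 4 (BIG attains the bound).** Let $\lambda<\infty$ and let $X$ be centered. There are offsets $x_0=x_0(n)$ such that the receivers
$$\hat x=x_0+\frac1n\sum_{i=1}^nx_i,\qquad x_i\in X,$$
have exact equilibria with $nR_n\to V_\lambda(X)$. The same holds if actions are restricted to a compact set with convex hull $X$. For squared loss and action space $X$, all exact equilibria have the same output almost surely.

*Proof.* We use the existence theorem of Balder (1988). A Bayesian game with finitely many players and compact metric action spaces has an equilibrium in randomized strategies under two conditions. First, the losses are measurable, continuous in the actions, and bounded by an integrable function of the types. Second, the joint law of the types is absolutely continuous with respect to the product of its marginals.

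Add a player with a single type, who chooses $x_0\in-X$ and has loss $|\hat x|^2$. The two conditions hold by (A2) and (A1), so an equilibrium exists. The extra player's unique best response is $x_0=-\frac1n\sum_i\mathbb Ex_i$. Fix this offset. The influencers are then in an exact equilibrium with $\mathbb E\hat x=0$.

Given $\theta$, the actions are independent and bounded. Also $\mathbb E[\hat x\mid\theta]$ is Lipschitz in $\theta$, uniformly in $n$. Thus $\mathbb E|\hat x|^2=O(1/n)$.

Write $\psi=\psi_X$. Its values are extreme points, so they are available actions. Switching to $\psi(t_i)$ moves the output by $h=(\psi(t_i)-x_i)/n$, and raises the loss of $i$ by at most $-v(t_i)\cdot h+L(|\hat x|+|h|)|h|$. Since the switch is not profitable,
$$\mathbb E\big[v(t_i)\cdot(\psi(t_i)-x_i)\big]=O(n^{-1/2})$$
uniformly in $i$. The integrand is nonnegative. For $c>0$, let
$$\gamma_c(t)=\inf\{v(t)\cdot(\psi(t)-x):x\in X,\ |x-\psi(t)|\ge c\}.$$
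This is positive $P_0$-almost surely, and the law of $t_i$ tends to $P_0$ in total variation. By Markov's inequality,
$$\Pr(|x_i-\psi(t_i)|\ge c)\le\Pr(\gamma_c(t_i)<n^{-1/4})+O(n^{-1/4})\to0 .$$
Hence $\max_i\mathbb E|x_i-\psi(t_i)|^2\to0$.

Let $\xi=\hat x-\frac1n\sum_i\psi(t_i)$. We bound the three parts of its second moment.

- Its expected conditional variance given $\theta$ is $o(1/n)$, by the last limit.
- Its conditional mean is $x_0+E_\theta\zeta_n$, where $\zeta_n(t)=\frac1n\sum_i\mathbb E[x_i\mid t_i=t]-\psi(t)$ is uniformly bounded and tends to zero in $L^2(P_0)$. The derivative $2E_0[\zeta_nq_\theta\dot q_\theta^\top]$ is bounded, and tends to zero uniformly on $B_n$. So the conditional mean has variance $o(\sigma_n^2)$.
- Its mean is $-\int E_\theta\psi\,d\nu_n=o(\sigma_n)$. Indeed $\theta\mapsto E_\theta\psi$ is Lipschitz and $C^1$, it vanishes at $0$, and $\nu_n$ has mean zero.

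Thus $n\mathbb E|\xi|^2\to0$. The computation (9) holds for every centered set, so $nR_n\to V_\lambda(X)$.

Finally, squared loss is strictly convex in an influencer's own action, so equilibria on $X$ are pure. For two equilibria $x,x'$, the first-order conditions give $\mathbb E[(\hat x-t_i)\cdot(x_i'-x_i)]\ge0$ and $\mathbb E[(\hat x'-t_i)\cdot(x_i-x_i')]\ge0$. Adding these and summing over $i$ gives $-n\mathbb E|\hat x-\hat x'|^2\ge0$. ∎

**Corollary 5 (BIG is the only optimal receiver, to first order).** Let $\lambda<\infty$. The infimum $V_\lambda^*$ is attained by a centered $X^*$, and $\psi_{X^*}$ is almost surely unique. Every sequence of receivers and $o(1/n)$-equilibria has $\liminf nR_n\ge V^*_\lambda$, and BIG on $X^*$ attains this limit. Every such sequence with $nR_n\to V_\lambda^*$ satisfies
$$n\,\mathbb E\Big|\hat x-\frac1n\sum_i\psi_{X^*}(t_i)\Big|^2\to0 .$$

*Proof.* Since $V_\lambda(\{0\})<\infty$, a minimizing sequence $\psi_{X_j}$ is bounded in $L^2$, and Lemma 2 applies to it. Weak convergence preserves centering, makes the matrices $D_{X_j}$ converge to that of the limit, and does not increase the norm. So the limit is a minimizer. We have $\psi_{(X+X')/2}=(\psi_X+\psi_{X'})/2$, and $V_\lambda$ is strictly convex in $\psi_X$. This gives uniqueness. The rest follows from Theorem 4 and from Theorem 3(c) applied along subsequences. ∎

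The design problem is thus a convex program over action spaces, with Minkowski addition. We now work through three examples, all with squared loss.

**Example 1 (Isotropic Gaussian targets).** Let $P_\theta=N(\theta,I_d)$ and $g(\theta)=\theta$. Then $v(t)=2t$ and $s(t)=t$. Put $\mu=E_0|t|$ and
$$e_d:=\frac{\mu^2}d=\frac{2\,\Gamma(\frac{d+1}2)^2}{d\,\Gamma(\frac d2)^2}.$$
For centered $X$, define $c$ by $E_0[\psi_X\cdot t]=cd$. The direction of $t$ is independent of its length, so $|c|d\le\mu\|\psi_X\|_2$. Also $\|D_X\|_F^2\ge(\operatorname{tr}D_X)^2/d=d(c-1)^2$. Therefore
$$V_\lambda(X)\ge dc^2/e_d+\lambda d(c-1)^2 .$$
For $c\ge0$, the ball of radius $cd/\mu$ gives equality. The minimum is at $c=e_d/(e_d+1/\lambda)$, so
$$V^*_\lambda=\frac d{e_d+1/\lambda}.$$
With honest data the corresponding value is $d/(1+1/\lambda)$. In other words, **$n$ strategic influencers are asymptotically worth $e_dn$ honest ones.** We have $e_1=2/\pi$, $e_2=\pi/4$, and $V_\infty^*=d/e_d=d+\frac12+O(1/d)$.

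**Example 2 (General covariance).** Let $P_\theta=N(\theta,\Sigma)$ with $\Sigma\succ0$, $g(\theta)=\theta$ and $d\ge2$. Then
$$\sqrt{\operatorname{tr}\Sigma}\le\sqrt{V^*_\infty}\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{\tfrac\pi2\|\Sigma\|_{\rm op}}\,.$$
For the lower bound, $D_X=0$ means $E_0[\psi_Xt^\top]=\Sigma$. Take the trace and apply Cauchy–Schwarz.

For the upper bound, rotate so that $\Sigma$ is diagonal. Take the ball of radius $a=1/E_0|t|^{-1}\le\sqrt{\operatorname{tr}\Sigma}$. By Gaussian integration by parts it has $E_0[\psi s^\top]=I-\operatorname{diag}(\beta_j)$, where $\beta_j=aE_0[t_j^2/|t|^3]$ and $\sum_j\beta_j=1$. The box with half-sides $\beta_j\sqrt{\pi\Sigma_{jj}/2}$ has $E_0[\psi s^\top]=\operatorname{diag}(\beta_j)$. The Minkowski sum of the two has $D_X=0$, and the triangle inequality gives the bound. So exaggeration costs little when disagreement is spread over many directions.

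**Example 3 (A change in intensity).** Let $d=1$ and $Z\sim N(0,1)$. The target is $Z$ if $Z<0$, and $(1+\frac12\tanh\theta)Z$ otherwise. The goal is the mean target, so $g'(0)\ne0$. Each $\psi_X$ is a function of the sign of $t$, whose law does not depend on $\theta$. Hence $D_X=-g'(0)$ for every $X$. For $\lambda<\infty$ we get $X^*=\{0\}$, so ignoring all messages is asymptotically optimal. Also $V^*_\infty=\infty$.

## 5 Extensions

### 5.1 Learning without a Prior

A *learner* is a receiver whose messages are reported types. A sequence of learners is *asymptotically truthful on* $\Theta$ if, for some $\varepsilon_n=o(1/n)$ and every $\theta\in\Theta$, truth-telling is an $\varepsilon_n$-equilibrium when the influencers know $\theta$. Let $r_n(\theta)$ be the risk under truth-telling.

Let $V^*(\theta)$ be the value $V_\infty^*$ computed with $\theta$ as base point. That is, it is the infimum of $E_\theta|\psi|^2$ over extreme exaggerations $\psi$ for the pull $v_\theta$, subject to $E_\theta\psi=0$ and $E_\theta[\psi s_\theta^\top]=g'(\theta)$, where $s_\theta$ is the score. If $\psi$ were unrestricted, this would be the trace of the Cramér–Rao bound.

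**Theorem 6 (Strategic Cramér–Rao bound).**

(a) If a sequence of learners is asymptotically truthful on a neighborhood $U$ of $\theta_0$, then $\liminf_n\sup_Unr_n\ge V^*(\theta_0)$.

(b) Let $\Theta$ be a closed ball on which $\theta\mapsto P_\theta$ is injective, the Fisher information is nonsingular, and $V^*(\theta)\le V<\infty$. Then some sequence of deterministic learners is asymptotically truthful on $\Theta$ and has $\limsup_n\sup_\Theta nr_n\le V$. The expected gain from lying remains $o(1/n)$ even if the liar sees all other reports.

In Example 1, the minimax risk of asymptotically truthful learners on any ball of positive radius is therefore $(d/e_d+o(1))/n$.

*Proof.* (a) Take $\theta_0$ as the base point, increasing $K$ to allow for the translation of outputs. Use the local prior with $\sigma_n=n^{-1/4}$. Given $\theta$, risks and gains are at most $n^{O(1)}(1+|\theta|^2)$, so the complement of $U$ contributes $o(1/n)$ to both. Thus truth-telling is an $o(1/n)$-equilibrium with $R_n\le\sup_Ur_n+o(1/n)$. Apply Theorem 3(b) with $\lambda=\infty$, along any subsequence on which $nR_n$ is bounded.

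(b) **A pilot estimate.** Let $F_1,F_2,\dots$ be the indicators of a countable algebra generating the $\sigma$-field of $T$. We claim that, for some $N$, the map $\theta\mapsto(E_\theta F_j)_{j\le N}$ has a Lipschitz inverse on its image of $\Theta$. Otherwise there are $\theta_N\ne\theta_N'$ in $\Theta$ with
$$\max_{j\le N}|E_{\theta_N}F_j-E_{\theta'_N}F_j|\le|\theta_N-\theta_N'|/N .$$
Pass to limits $\theta,\theta'$ of the two sequences, and to a limit $u$ of the normalized differences. If $\theta\ne\theta'$, then $P_\theta=P_{\theta'}$. If $\theta=\theta'$, then $E_\theta[F_j\,(u\cdot s_\theta)]=0$ for all $j$, so $u\cdot s_\theta=0$ almost surely. Both cases contradict the hypotheses.

Extend the inverse to a Lipschitz map $\mathbb R^N\to\Theta$. Apply it to the empirical means of $F_1,\dots,F_N$ to get $\tilde\theta$. For some constant $C_0$, changing one report moves $\tilde\theta$ by at most $C_0/n$, and $\|\tilde\theta-\theta\|_2\le C_0/\sqrt n$. By Hoeffding's inequality, $\sqrt n(\tilde\theta-\theta)$ has uniformly sub-Gaussian tails.

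**The learner.** Fix $\eta>0$. At each point of $\Theta$, choose a feasible set with value below $V+\eta$. By continuity and compactness, finitely many open balls $B(\theta_j,\delta_j)$ cover $\Theta$ with the following property. Let $X_j$ be the set chosen at $\theta_j$, let $\psi_j$ be its extreme exaggeration for $v_{\theta_j}$, and let $b_j(\theta)=E_\theta\psi_j-g(\theta)$. Then throughout $B(\theta_j,2\delta_j)$,
$$\|b_j'(\theta)\|\le\eta,\qquad E_\theta|\psi_j|^2\le V+\eta,\qquad L|g(\theta)-g(\theta_j)|\operatorname{diam}X_j\le\eta.\tag{10}$$
Take a Lipschitz partition of unity $(\omega_j)$ on $\Theta$ subordinate to the cover. The learner outputs
$$\hat x=\sum_j\omega_j(\tilde\theta)\,y_j,\qquad y_j=\frac1n\sum_i\psi_j(t_i)-b_j(\tilde\theta).$$
All estimates below are uniform in $\theta\in\Theta$, for fixed $\eta$.

**Risk.** We have
$$y_j-g(\theta)=\frac1n\sum_i\big(\psi_j(t_i)-E_\theta\psi_j\big)+b_j(\theta)-b_j(\tilde\theta),$$
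which is $O(n^{-1/2})$ in $L^4$. Since the weights sum to one, replacing $\omega_j(\tilde\theta)$ by $\omega_j(\theta)$ changes $\hat x$ by $O(1/n)$ in $L^2$. If $\omega_j(\theta)>0$, then $|b_j(\theta)-b_j(\tilde\theta)|\le\eta|\tilde\theta-\theta|$ outside an event of exponentially small probability. By (10) and the triangle inequality,
$$\sqrt{nr_n(\theta)}\le\sqrt{V+\eta}+C_0\eta+o(1).$$

**Incentives.** Let $i$ report $t'$, and mark the resulting quantities with primes. Then
$$\hat x'-\hat x=\sum_j\omega_j(\tilde\theta')(y_j'-y_j)+\sum_j\big(\omega_j(\tilde\theta')-\omega_j(\tilde\theta)\big)(y_j-g(\theta)).$$
Let $W=|\tilde\theta-\theta|+\sum_j|y_j-g(\theta)|+1/n$, which does not depend on $t'$. If $W$ is below a small constant, then (10) applies between $\tilde\theta$ and $\tilde\theta'$ for every $j$ with $\omega_j(\theta)>0$. Hence
$$\Big|n(\hat x'-\hat x)-\sum_j\omega_j(\theta)\big(\psi_j(t')-\psi_j(t_i)\big)\Big|\le C_0\eta+O(W).$$
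For larger $W$ the same bound holds, because the left side is bounded.

Now $\psi_j(t_i)$ maximizes $v_{\theta_j}(t_i)\cdot x$ over $X_j$. So (10) gives $v_\theta(t_i)\cdot(\psi_j(t')-\psi_j(t_i))\le\eta$ whenever $\omega_j(\theta)>0$. By (A2),
$$n\big[\ell(\hat x,t_i)-\ell(\hat x',t_i)\big]\le\eta+C_0\eta|v_\theta(t_i)|+O(W)\big(1+|v_\theta(t_i)|\big).$$
One report changes $W$ by $O(1/n)$, so $\mathbb E[W\mid t_i]=O(n^{-1/2})$ uniformly in $t_i$. The right side therefore has expectation at most $C_1\eta+o(1)$, where $C_1$ does not depend on $\eta$. Letting $\eta=\eta_n\to0$ slowly enough completes the proof. ∎

### 5.2 Commonly Known Targets

In location families, the value $V_\infty^*$ is also reached by the original complete-information game, whose receiver knows nothing about $\theta$. We claim no lower bound for general receivers under complete information, since they could ask everyone for the entire profile.

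**Proposition 7.** Suppose $t_i=\theta+z_i$ with $z_i\sim P_0$, $g(\theta)=\theta$, and the loss is squared. Let $X$ be centered with $D_X=0$. Consider BIG with commonly known targets, action space $X$ and receiver $\hat x=\sum_ix_i$. All its pure Nash equilibria have the same output, and $n\,\mathbb E|\hat x-\theta|^2\to E_0|\psi_X|^2$ for every fixed $\theta$.

*Proof.* Pure equilibria exist by Wu et al. (2025). Let $h$ be the support function of $X$. At an equilibrium, $x_i$ maximizes $(t_i-\hat x)\cdot x$ over $X$, that is, $x_i\in\partial h(t_i-\hat x)$. Summing over $i$ shows that $\hat x$ is the unique minimizer of
$$\Phi(y)=\tfrac12|y|^2+\sum_ih(t_i-y).$$

The function $H(a)=E_0[h(z+a)-h(z)]$ has gradient $E_a\psi_X=a+o(|a|)$, so $H(a)=\frac12|a|^2+o(|a|^2)$. Put $U_n=n^{-1/2}\sum_i\psi_X(z_i)$. Since $h$ is Lipschitz and almost surely differentiable at $z$, dominated convergence shows that $\Phi(\theta+u/\sqrt n)-\Phi(\theta)+u\cdot U_n$ has vanishing variance. Its mean tends to $|u|^2/2$. Thus, for each $u$,
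$$\Phi(\theta+u/\sqrt n)-\Phi(\theta)=\tfrac12|u|^2-u\cdot U_n+o_P(1).$$
Convex random functions with such an expansion, where $U_n$ is bounded in probability, have minimizers $U_n+o_P(1)$ (Hjort and Pollard, 1993). So $\sqrt n(\hat x-\theta)$ converges in law to $N(0,E_0\psi_X\psi_X^\top)$.

It remains to check uniform integrability. Choose $c,\delta_0>0$ with $H(a)\ge c|a|^2$ for $|a|\le\delta_0$. The process $a\mapsto[\Phi(\theta+a)-\Phi(\theta)]/n$, minus its mean, has sub-Gaussian increments of scale $O(|a-a'|/\sqrt n)$. By Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), its absolute value on $|a|\le\delta$ is at most $C\delta(1+\tau)/\sqrt n$ with probability at least $1-2e^{-\tau^2}$.

If $|\hat x-\theta|\ge\delta$, convexity gives a point with $|a|=\delta$ and $\Phi(\theta+a)\le\Phi(\theta)$. Hence $\Pr(|\hat x-\theta|\ge\delta)\le C'e^{-c'n\delta^2}$ for $\delta\le\delta_0$. Since $|\hat x|=O(n)$, the variables $n|\hat x-\theta|^2$ are uniformly integrable. ∎

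### 5.3 Finite Type Space

If the shape of the population is unrestricted, some goals cannot be learned at any rate. Let $T$ be finite, and let the population be any vector $p$ in the open simplex. Assume that $g(p)$ and each $\ell(\cdot,t)$ are $C^1$, and that outputs lie in a ball that does not depend on $n$.

**Proposition 8.** Let $\partial$ be the derivative in $p$ in the direction that moves mass from type $t$ to type $t'$. Suppose $\partial\,\ell(g(p),t)<0$ at some $p$. Then there are a prior and a constant $c>0$ such that, for every $n$, every exact equilibrium of every receiver has $R_n\ge c$.

*Proof.* Take a prior density $\beta^2$, where $\beta$ is smooth and compactly supported in the region where the inequality holds. Then $c_1:=-\int\beta^2p_t\,\partial\ell(g(p),t)\,dp>0$.

The polynomial $F(p)=\mathbb E[\ell(\hat x,t)\mid p]$ satisfies $\partial F=\sum_i(\mathbb E^{i,t'}-\mathbb E^{i,t})[\ell(\hat x,t)\mid p]$. No influencer of type $t$ gains by acting as $t'$, so $\int\beta^2p_t\,\partial F\,dp\ge0$. Add the two relations and integrate by parts:
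$$c_1\le\int|\partial(\beta^2p_t)|\;|F(p)-\ell(g(p),t)|\,dp\le C\int|\beta|\;\mathbb E\big[|\hat x-g(p)|\mid p\big]\,dp\le C'\sqrt{R_n}.$$
The constants depend on neither $n$ nor the receiver. ∎

For example, take squared loss and targets in $\{-1,1,2\}$. When the mean target is below $1$, type $1$ benefits from moving mass to $2$. So under a suitable prior, no sequence of uniformly bounded receivers learns the mean consistently.

## 6 Implications to Value Alignment

### 6.1 What Feedback Can Convey

Let the output be the parameter of a policy, let a type be a labeler's reward function, and let $\ell$ be minus the expected reward of the policy. For log-linear policies with bounded features and rewards, (A2) holds. The pull is then the labeler's own policy gradient.

Whenever (A1) and (A3) also hold, Theorem 3 applies to any unpaid feedback format, including comparisons, ratings and free text. **Under the local prior, an accurate alignment algorithm responds, to first order and for almost all labelers, only to the direction of the labeler's policy gradient.** Asking labelers how strongly they feel cannot improve the limiting risk.

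### 6.2 Pairwise Comparisons Nearly Suffice

We now take the ideal point model used by Wu et al. (2025). Under parameter $y$, a response $a$ has reward $-|a-y|^2$, and a label $z\in\{\pm1\}$ on a pair $(a,a')$ follows the Bradley–Terry–Luce model. The gradient of the log likelihood at $y=0$ is
$$\Big(z-\tanh\tfrac{|a'|^2-|a|^2}2\Big)(a-a').$$
Show every labeler the same pairs, with differences $u_j=a_j-a_j'$. One gradient step of size $\gamma$, followed by a fixed offset, has the form
$$\hat x=x_0+\frac1n\sum_i\gamma\sum_jz_{ij}u_j.\tag{11}$$
This is BIG with a finite action space. Labelers may choose their labels arbitrarily.

**Corollary 9.** In Example 1 with $\lambda<\infty$, for every $m\ge1$ there are $md$ pairs, a step size and offsets such that (11) has exact equilibria with
$$\lim_nnR_n\le\Big(1+\frac{\pi/2-1}m\Big)V^*_\lambda .$$

*Proof.* Let $c$ and $\psi^*(t)=(cd/\mu)\,t/|t|$ be the optimal choices in Example 1. For an orthonormal basis $B$, put
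$$\psi_B(t)=c\sqrt{\pi/2}\sum_{u\in B}\operatorname{sign}(t\cdot u)\,u .$$
Then $E_0\psi_B=0$, $E_0[\psi_Bt^\top]=cI$, and $E_0|\psi_B|^2=\frac\pi2c^2d\le\frac\pi2E_0|\psi^*|^2$.

By symmetry, the mean of $\psi_B$ over a uniformly random $B$ is a multiple of $t/|t|$. It has the same matrix $cI$, so it equals $\psi^*$. The average of $m$ independent copies of $\psi_B$ thus has the same bias term as $\psi^*$, and its expected squared $L^2$ norm is at most $(1+\frac{\pi/2-1}m)E_0|\psi^*|^2$. Fix $m$ bases that do at least this well.

Use their $md$ vectors as the $u_j$, and take $\gamma=c\sqrt{\pi/2}/m$. The average is then almost surely $\psi_X$, where $X$ is the convex hull of the action space in (11). Apply Theorem 4. ∎

## 7 Conclusion and Future Work

For smooth losses, regular populations and a local prior of variance of order $1/n$, we proved that BIG is asymptotically optimal among polynomially bounded receivers without payments, and unique to first order. The designer's remaining choice is the shape of the action space. The same analysis gives a sharp Cramér–Rao bound for asymptotically truthful learners.

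These results hold in fixed dimension, and they concern mean squared error. A criterion that ignores rare large errors would let a receiver use those errors as punishments. The prior-free learners of Theorem 6 are truthful only up to $o(1/n)$, and we do not know whether exact truthfulness at every $\theta$ costs more. It would also be useful to treat a dimension that grows with $n$, and influencers who collude.
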